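\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\hat X}
\newcommand{\bY}{\bar Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Short Proof of the Separation Theorem for\\
Linear-Quadratic Control with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
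We give a short proof of the theorem of Sun and Xiong on finite-horizon linear-quadratic control
with partial observation. The system has bounded deterministic coefficients, a deterministic initial
state and additive Brownian noise. The observation noise is uniformly nondegenerate, and the cost
satisfies the standard positivity conditions. A control need only be square-integrable and adapted to
the observation that it produces. The proof rests on one fact: certain deterministic shifts of the noise
leave the law of the observation unchanged, whichever admissible control is used. The Cameron--Martin
densities of these shifts include the normalized exponentials of the Kalman error, so this error is
independent of the past observations. Completing a square then gives the unique optimal control and the
optimal value. The tools are It\^o's formula and Girsanov's theorem; no filtering theorem and no
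martingale representation theorem is used.

\medskip
\noindent{\bf Key words.}
linear-quadratic control, partial observation, separation principle, Kalman--Bucy filter,
uniqueness in law.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.}
49N10, 49N30, 93E11, 93E20.

\section{Introduction}\label{sec:intro}

Fix a horizon $T>0$ and a complete probability space $(\Omega,\sF,\Prob)$ carrying independent standard
Brownian motions $W$ in $\R^d$ and $W'$ in $\R^k$. Write $\bF=\{\sF_t\}$ for the usual augmentation of
their joint natural filtration. A \emph{control} is an element of the space $\cU$ of $\bF$-progressively
measurable, $\R^m$-valued processes $u$ with $\E\int_0^T|u|^2dt<\infty$. It steers an $\R^n$-valued
\emph{state} according to
\begin{equation}\label{state}
dX=(AX+Bu+a)\,dt+C\,dW+D\,dW',\qquad X(0)=x\in\R^n.
\end{equation}
Here and below the coefficients are bounded deterministic functions of time, and we usually omit the
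argument $t$. The solution satisfies $\E\sup_{t\le T}|X(t)|^2<\infty$, and the \emph{cost} of $u$ is
\begin{equation}\label{cost}
J(x;u)=\E\Big[\ip{GX(T)}{X(T)}+2\ip{g}{X(T)}+\int_0^T\ell(t,X,u)\,dt\Big],
\end{equation}
where
\[
\ell(t,y,u)=\ip{Qy}{y}+2\ip{Sy}{u}+\ip{Ru}{u}+2\ip{q}{y}+2\ip{r}{u}.
\]

The controller sees only the $\R^d$-valued \emph{observation}
\begin{equation}\label{obs}
dY=(HX+h)\,dt+K\,dW,\qquad Y(0)=0.
\end{equation}
The usual augmentation of the natural filtration of $Y$ is denoted by $\sY^u=\{\sY^u_t\}$. A control $u$
is \emph{admissible}, written $u\in\cU_{ad}$, if it is $\sY^u$-progressively measurable.

\medskip
\noindent{\bf Problem (O).} Given $x\in\R^n$, minimize $J(x;u)$ over $u\in\cU_{ad}$.

\medskip
The separation principle predicts that the optimal control is the full-information feedback evaluated
at the Kalman--Bucy estimate of the state. The obstacle is that the definition of admissibility is
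circular. A nonlinear control makes $(X,Y)$ non-Gaussian, and one must exclude that it extracts more
information than a linear one. Georgiou and Lindquist \cite{GL} survey this difficulty. Many treatments
avoid it by restricting the controls: to Lipschitz feedback laws \cite{Wonham,FR}, to controls that are
also adapted to the uncontrolled observation \cite{Lindquist,Bensoussan,GW}, or to feedback loops that are
well-posed for every input path \cite{GL}. General nonlinear feedback can be handled by the theory of
conditionally Gaussian processes of Liptser and Shiryaev \cite[Chapters 11, 12 and 16]{LS}, at the price
of first developing nonlinear filtering.

Sun and Xiong \cite[Theorem 3.5]{SX} state the solution of Problem (O) over the whole of $\cU_{ad}$, under
the assumptions (A1)--(A3) below. They show that the innovation is a Brownian motion, apply the
representation theorem of Fujisaki, Kallianpur and Kunita \cite{FKK}, and identify the integrand. The last
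step uses that the estimation error is independent of $\sY^u_t$. In the version cited here this is inferred
from orthogonality, which does not suffice.\footnote{See the end of Section 2 and the proof of
Proposition 4.3 in \cite{SX}. For example, $W_1(t)W_1'(t)$ has conditional mean zero given $W$, but its
conditional variance $tW_1(t)^2$ is random.}

In this paper we prove the independence directly, and the theorem follows from it in a page. The idea is
as follows. Shift $W'$ by a deterministic function, which moves the state, and shift $W$ so as to cancel
the effect on $Y$. A controller who sees only $Y$ cannot notice the change: the closed-loop equation is the
same, and hence so is the law of $Y$. The density of the shift therefore has conditional expectation $1$
given $Y$. The filtering Riccati equation says that every linear functional of the Kalman error is the
exponent of such a density, up to a constant. This one argument replaces the innovation theorem, the
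representation theorem and the identification of the gain. It does not even presuppose the Kalman--Bucy
theorem for the uncontrolled system.

The closest earlier argument known to us is \cite[Lemma 8]{GL}. It also perturbs the input by a path that
is invisible in the output, but then appeals to uniqueness for every input path, which has to be assumed.
We use uniqueness in law instead, which holds automatically by a classical application of Girsanov's
theorem. Deterministic shifts of a signal were used by Bobrovsky and Zakai \cite{BZ} to bound filtering
errors from below. Our choice of shift comes from the duality of Kalman and Bucy \cite{KB}. The orthogonal
splitting of the cost and the completion of the square are standard, and are used as in \cite{SX}.

Section \ref{sec:pre} lists the assumptions and the standard tools, and Section \ref{sec:main} states the
results. The filter is obtained in Section \ref{sec:filter} and the optimal control in
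Section \ref{sec:control}. Section \ref{sec:end} contains two remarks.

\section{Preliminaries}\label{sec:pre}

For vectors or matrices of equal size, $\ip{M_1}{M_2}=\operatorname{tr}(M_1^\top M_2)$. Thus
$\ip{PM}{M}=\sum_i\ip{PM_i}{M_i}$ if $M$ has columns $M_i$. Filtrations are augmented by all $\Prob$-null
sets, and controls that agree $dt\times d\Prob$-a.e.\ are identified. The assumptions are those of
\cite{SX}.

\begin{itemize}
\item[\bf(A1)] The coefficients $A,B,a,C,D,H,h,K$ are deterministic, measurable and bounded on $[0,T]$,
with the sizes dictated by \eqref{state} and \eqref{obs}.
\item[\bf(A2)] The $d\times d$ matrix $K(t)$ is invertible for a.e.\ $t$, and $K^{-1}$ is bounded.
\item[\bf(A3)] The weights $G,g$ are constant, and $Q,S,R,q,r$ are deterministic, measurable and bounded.
The matrices $G,Q,R$ are symmetric, $G\ge0$, and for some $\delta>0$ we have $R\ge\delta I_m$ and
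$Q-S^\top R^{-1}S\ge0$ a.e.
\end{itemize}
After a change on a null set of times, all coefficients are Borel and these conditions hold for every $t$.

We quote two textbook results. The first is needed to state the theorem: under (A1) and (A3), the Riccati
equation
\begin{equation}\label{ricP}
\dot P+PA+A^\top P+Q-(PB+S^\top)R^{-1}(B^\top P+S)=0,\qquad P(T)=G,
\end{equation}
has a unique symmetric solution on $[0,T]$, and $P\ge0$ \cite[Chapter 6]{YZ}. The second is Girsanov's
theorem in its simplest form \cite[Section 3.5]{KS}. Let $\beta$ be a Brownian motion for some filtration,
and let $\gamma$ be progressively measurable with $\int_0^T|\gamma|^2dt$ bounded by a constant. Then
\[
\rho(t)=\exp\Big(\int_0^t\ip{\gamma}{d\beta}-\frac12\int_0^t|\gamma|^2ds\Big)
\]
is a martingale, and under the measure with density $\rho(T)$ the process $\beta-\int_0^\cdot\gamma\,ds$ is
a Brownian motion on $[0,T]$ for the same filtration.

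The next two lemmas are also standard (compare \cite[Chapters 4 and 7]{LS} and
\cite[Proposition 5.3.10]{KS}), but we include their proofs. A \emph{causal functional} is a function
$f(t,w)$ of a time $t$ and a continuous path $w$ that is progressively measurable for the canonical
filtration on path space.

\begin{lemma}\label{lem:causal}
Let $Z$ and $\zeta$ be continuous processes, with $\zeta$ adapted to the usual augmentation of the natural
filtration of $Z$. Then there is a causal functional $f$ such that, almost surely, $\zeta(t)=f(t,Z)$ for
all $t\in(0,T]$.
\end{lemma}

\begin{proof}
Given $j$, put $t_i=iT/j$. For $1\le i<j$, the variable $\zeta(t_{i-1})$ is a.s.\ equal to a Borel function
of $Z|_{[0,t_i]}$. Let $f_j(t,\cdot)$ be this function for $t\in(t_i,t_{i+1}]$, and $0$ for $t\le t_1$.
Take $f=\lim_jf_j$ where the limit exists, and $f=0$ elsewhere.
\end{proof}

\begin{lemma}\label{lem:law}
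Let $b$ be a causal functional. Suppose that, on some filtered probability space, $\beta$ is a standard
Brownian motion and $Z$ is a continuous adapted process with
\[
Z(t)=\int_0^tb(s,Z)\,ds+\beta(t),\qquad \int_0^T|b(s,Z)|^2ds<\infty\quad\text{a.s.}
\]
Then the law of $Z$ is determined by $b$.
\end{lemma}

\begin{proof}
Let $b_j(t,w)=b(t,w)$ if $\int_0^t|b(s,w)|^2ds<j$, and $b_j(t,w)=0$ otherwise, so that
$\int_0^T|b_j|^2dt\le j$. Put $Z_j=\int_0^\cdot b_j(s,Z)\,ds+\beta$. The paths $Z_j$ and $Z$ agree until
$\int_0^t|b(s,Z)|^2ds$ reaches $j$, and from then on $b_j$ vanishes along both. Hence
$b_j(\cdot,Z)=b_j(\cdot,Z_j)$. By Girsanov's theorem with $\gamma=-b_j(\cdot,Z_j)$, the process $Z_j$ is a
Brownian motion under an equivalent measure $\Prob_j$, and
\[
\frac{d\Prob}{d\Prob_j}
=\exp\Big(\int_0^T\ip{b_j(s,Z_j)}{dZ_j}-\frac12\int_0^T|b_j(s,Z_j)|^2ds\Big).
\]
So the law of $Z_j$ under $\Prob$ is Wiener measure weighted by a density that depends only on $b_j$.
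Finally, $\Prob(Z_j\ne Z)\le\Prob\big(\int_0^T|b(s,Z)|^2ds\ge j\big)\to0$.
\end{proof}

\section{Main results}\label{sec:main}

Put $L=K^{-1}H$ and $F=A-CL$, and let $\Sigma$ solve
\begin{equation}\label{ricS}
\dot\Sigma=F\Sigma+\Sigma F^\top-\Sigma L^\top L\Sigma+DD^\top,\qquad\Sigma(0)=0.
\end{equation}
In reversed time this is \eqref{ricP} with $(F^\top,L^\top,DD^\top,0,I_d,0)$ in place of $(A,B,Q,S,R,G)$.
So $\Sigma$ exists on $[0,T]$ and is symmetric. Set
\[
\Delta=\Sigma L^\top,\qquad\Gamma=\Delta+C,\qquad\cA=A-\Gamma L=F-\Sigma L^\top L.
\]
The Kalman gain is $\Gamma K^{-1}=(\Sigma H^\top+CK^\top)(KK^\top)^{-1}$. We \emph{define} a centered
Gaussian process $\eps$, which involves neither $u$ nor $x$, by
\begin{equation}\label{eps}
d\eps=\cA\eps\,dt-\Delta\,dW+D\,dW',\qquad\eps(0)=0.
\end{equation}
The first result identifies $\eps$ as the estimation error under every admissible control.

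\begin{theorem}\label{thm:filter}
Assume {\rm(A1)--(A2)} and let $u\in\cU_{ad}$. For each $t\in[0,T]$, the vector $\eps(t)$ is independent of
$\sY^u_t$ and has covariance $\Sigma(t)$. The process $\hX=X-\eps$ is a continuous version of
$\E[X(t)\,|\,\sY^u_t]$, and
\begin{equation}\label{filter}
d\hX=(A\hX+Bu+a)\,dt+\Gamma K^{-1}\big[dY-(H\hX+h)\,dt\big],\qquad\hX(0)=x.
\end{equation}
\end{theorem}

For the control problem, let $P$ solve \eqref{ricP} and put $\Theta=-R^{-1}(B^\top P+S)$. Let $\varphi$ and
$\Pi$ solve the linear equations
\begin{align}
&\dot\varphi+(A+B\Theta)^\top\varphi+\Theta^\top r+Pa+q=0, &&\varphi(T)=g,\label{phi}\\
&\dot\Pi+\Pi\cA+\cA^\top\Pi+Q=0, &&\Pi(T)=G.\label{Pi}
\end{align}
Write $\theta=-R^{-1}(B^\top\varphi+r)$ and
\begin{align}\label{value}
V(x)={}&\ip{P(0)x}{x}+2\ip{\varphi(0)}{x}\notag\\
&+\int_0^T\Big[\ip{\Pi D}{D}+\ip{\Pi\Delta}{\Delta}+\ip{P\Gamma}{\Gamma}
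-\ip{R\theta}{\theta}+2\ip{\varphi}{a}\Big]dt.
\end{align}

\begin{proposition}\label{prop:cost}
Assume {\rm(A1)--(A3)}. Every $u\in\cU_{ad}$ satisfies
\begin{equation}\label{square}
J(x;u)=V(x)+\E\int_0^T\big|R^{1/2}(u-\Theta\hX-\theta)\big|^2dt.
\end{equation}
\end{proposition}

This leads to the main theorem, which is Theorem 3.5 of \cite{SX}.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. For every $x\in\R^n$, Problem {\rm(O)} has exactly one optimal control, namely
\[
u^*=\Theta\hX-R^{-1}(B^\top\varphi+r).
\]
The corresponding filter $\hX(t)=\E[X(t)\,|\,\sY^{u^*}_t]$ solves
\begin{equation}\label{closed}
d\hX=\big[(A+B\Theta)\hX+B\theta+a\big]dt+\Gamma K^{-1}\big[dY-(H\hX+h)\,dt\big],\qquad\hX(0)=x,
\end{equation}
and the optimal value $J(x;u^*)$ is the number $V(x)$ in \eqref{value}.
\end{theorem}

\section{The filtering equation}\label{sec:filter}

For $u\in\cU$, normalize the observation by putting $\bY=\int_0^\cdot K^{-1}(dY-h\,dt)$, so that
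\begin{equation}\label{Ybar}
d\bY=LX\,dt+dW,\qquad dY=K\,d\bY+h\,dt.
\end{equation}
The integral of a bounded deterministic function against $Y$ or $\bY$ is a limit in probability of
integrals of step functions. Hence $\bY$ also generates $\sY^u$. By variation of constants, it follows
that a solution of
\begin{equation}\label{linear}
d\zeta=(M_1\zeta+\psi)\,dt+M_2\,d\bY,\qquad\zeta(0)=x,
\end{equation}
is $\sY^u$-adapted whenever $M_1,M_2$ are bounded and deterministic and $\psi$ is square-integrable and
$\sY^u$-progressively measurable.

The following proposition is the core of the proof.

\begin{proposition}\label{prop:shift}
Assume {\rm(A1)--(A2)} and let $u\in\cU_{ad}$. For a deterministic $\kappa\in L^2(0,T;\R^k)$, let
\begin{equation}\label{z}
\dot z=Fz+D\kappa,\quad z(0)=0,\qquad\text{and}\qquad
I_\kappa(t)=\int_0^t\ip{\kappa}{dW'}-\int_0^t\ip{Lz}{dW}.
\end{equation}
Then $I_\kappa(t)$ is independent of $\sY^u_t$ for every $t\in[0,T]$.
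\end{proposition}

\begin{proof}
Substituting $dW=d\bY-LX\,dt$ in \eqref{state} shows that $X=\xi+\eta$, where
\[
d\xi=(F\xi+Bu+a)\,dt+C\,d\bY,\quad\xi(0)=x;\qquad d\eta=F\eta\,dt+D\,dW',\quad\eta(0)=0.
\]
The first equation has the form \eqref{linear}, because $u$ is admissible. Lemma \ref{lem:causal} thus
gives causal functionals with $\xi(t)=f_1(t,\bY)$ and $\eta(t)=f_2(t,W')$, and \eqref{Ybar} becomes
\begin{equation}\label{loop}
d\bY=L\big[f_1(t,\bY)+f_2(t,W')\big]dt+dW.
\end{equation}

Now let $\rho(t)=\exp\big(I_\kappa(t)-\frac12\E[I_\kappa(t)^2]\big)$ and $d\Prob_\kappa=\rho(T)\,d\Prob$.
By Girsanov's theorem, the processes
\[
W_\kappa=W+\int_0^\cdot Lz\,ds,\qquad W'_\kappa=W'-\int_0^\cdot\kappa\,ds
\]
together form a standard $\bF$-Brownian motion under $\Prob_\kappa$. By \eqref{z},
\[
d(\eta-z)=F(\eta-z)\,dt+D\,dW'_\kappa,\qquad d\bY=L(\xi+\eta-z)\,dt+dW_\kappa.
\]
The first of these linear equations shows that $(\eta-z,W'_\kappa)$ has the same law under $\Prob_\kappa$
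as $(\eta,W')$ has under $\Prob$. So $\eta(t)-z(t)=f_2(t,W'_\kappa)$ a.s.\ for each $t>0$. Since
$\Prob_\kappa$ is equivalent to $\Prob$, we still have $\xi(t)=f_1(t,\bY)$, and the second equation reads
\begin{equation}\label{loop2}
d\bY=L\big[f_1(t,\bY)+f_2(t,W'_\kappa)\big]dt+dW_\kappa.
\end{equation}

By \eqref{loop} and \eqref{loop2}, both $(\bY,W')$ under $\Prob$ and $(\bY,W'_\kappa)$ under $\Prob_\kappa$
solve the equation of Lemma \ref{lem:law} with
\[
b\big(t,(y,w)\big)=\big(L(t)[f_1(t,y)+f_2(t,w)],\,0\big).
\]
The integrability condition holds because $\xi$, $\eta$ and $z$ are continuous. Hence $\bY$ has the same
law under both measures, that is, $\Prob_\kappa=\Prob$ on $\sY^u_T$. As $\sY^u_t\subset\sF_t$ and $\rho$ is
a martingale,
\[
\E[\rho(t)\,|\,\sY^u_t]=\E[\rho(T)\,|\,\sY^u_t]=1.
\]
Replacing $\kappa$ by $c\kappa$, we get $\E[e^{cI_\kappa(t)}\,|\,\sY^u_t]=\E[e^{cI_\kappa(t)}]$ for all
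$c\in\R$. Conditioning on an event of $\sY^u_t$ therefore changes neither the Laplace transform nor the law
of $I_\kappa(t)$.
\end{proof}

It remains to choose $\kappa$.

\begin{proof}[\bf Proof of Theorem \ref{thm:filter}]
Fix $t\in[0,T]$ and $\lambda\in\R^n$, and let $p$ solve $\dot p=-\cA^\top p$ on $[0,T]$ with
$p(t)=\lambda$. Equation \eqref{ricS} can be written as $\dot\Sigma=F\Sigma+\Sigma\cA^\top+DD^\top$. Hence
\[
\kappa=D^\top p,\qquad z=\Sigma p
\]
satisfy $\dot z=Fz+D\kappa$ and $z(0)=0$. Moreover $\Delta^\top p=Lz$, so \eqref{eps} gives
\[
d\ip{p}{\eps}=\ip{\kappa}{dW'}-\ip{Lz}{dW}.
\]
Thus $\ip{\lambda}{\eps(t)}=I_\kappa(t)$, which is independent of $\sY^u_t$ by
Proposition \ref{prop:shift}. Since a law on $\R^n$ is determined by its one-dimensional projections,
$\eps(t)$ is independent of $\sY^u_t$. Its covariance is $\Sigma$, because both functions vanish at $0$ and
solve the linear equation $\dot M=\cA M+M\cA^\top+\Delta\Delta^\top+DD^\top$.

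Next, for any $u\in\cU$, subtracting \eqref{eps} from \eqref{state} shows that $\mu=X-\eps$ is the unique
solution of
\begin{equation}\label{mu}
d\mu=(A\mu+Bu+a)\,dt+\Gamma(L\eps\,dt+dW),\qquad\mu(0)=x,
\end{equation}
and \eqref{Ybar} gives
\begin{equation}\label{innov}
L\eps\,dt+dW=d\bY-L\mu\,dt=K^{-1}\big[dY-(H\mu+h)\,dt\big].
\end{equation}
So $\mu$ solves \eqref{filter}. For admissible $u$ this equation has the form \eqref{linear}, and $\mu$ is
$\sY^u$-adapted. Therefore $\E[X(t)\,|\,\sY^u_t]=\mu(t)+\E[\eps(t)]=\mu(t)$.
\end{proof}

\section{The optimal control}\label{sec:control}

\begin{proof}[\bf Proof of Proposition \ref{prop:cost}]
Let $v(t,y)=\ip{P(t)y}{y}+2\ip{\varphi(t)}{y}$. Equations \eqref{ricP} and \eqref{phi} say that
\[
\dot P+PA+A^\top P+Q=\Theta^\top R\Theta,\qquad \dot\varphi+A^\top\varphi+Pa+q=\Theta^\top R\theta.
\]
Together with $B^\top P+S=-R\Theta$ and $B^\top\varphi+r=-R\theta$, this gives, for all vectors $y$ and
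$u$,
\begin{equation}\label{HJB}
\partial_tv+\ip{\nabla v}{Ay+Bu+a}+\ell(t,y,u)
=\big|R^{1/2}(u-\Theta y-\theta)\big|^2-\ip{R\theta}{\theta}+2\ip{\varphi}{a}.
\end{equation}

Now let $u\in\cU_{ad}$. By Theorem \ref{thm:filter}, $\eps(t)$ is orthogonal to every square-integrable
$\sY^u_t$-measurable vector. When we insert $X=\hX+\eps$ in \eqref{cost}, the terms linear in $\eps$
therefore drop out:
\[
J(x;u)=\E\Big[v(T,\hX(T))+\ip{\Pi(T)\eps(T)}{\eps(T)}
+\int_0^T\big(\ell(t,\hX,u)+\ip{Q\eps}{\eps}\big)dt\Big].
\]
Apply It\^o's formula to $v(t,\hX)+\ip{\Pi\eps}{\eps}$, which starts at $v(0,x)$. The stochastic integrals
have square-integrable integrands, hence mean zero. By \eqref{mu}, \eqref{eps} and \eqref{Pi}, the drift is
\[
\partial_tv+\ip{\nabla v}{A\hX+Bu+a}+\ip{\nabla v}{\Gamma L\eps}+\ip{P\Gamma}{\Gamma}
-\ip{Q\eps}{\eps}+\ip{\Pi\Delta}{\Delta}+\ip{\Pi D}{D},
\]
with the derivatives of $v$ evaluated at $(t,\hX)$. The third term has mean zero, again by orthogonality.
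Adding $\ell(t,\hX,u)+\ip{Q\eps}{\eps}$ and using \eqref{HJB}, we obtain \eqref{square}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $\mu^*$ be the unique solution of the linear equation
\begin{equation}\label{mustar}
d\mu^*=\big[(A+B\Theta)\mu^*+B\theta+a\big]dt+\Gamma(L\eps\,dt+dW),\qquad\mu^*(0)=x,
\end{equation}
which involves no control. Put $u^*=\Theta\mu^*+\theta\in\cU$, and let $X$ and $Y$ be the state and the
observation under $u^*$. Since $\mu^*$ solves \eqref{mu} with $u=u^*$, we have $\mu^*=X-\eps$. By
\eqref{innov}, $\mu^*$ then solves \eqref{closed}. This equation has the form \eqref{linear} with the
deterministic input $\psi=B\theta+a$, so the continuous process $\mu^*$ is $\sY^{u^*}$-adapted. Hence $u^*$
is admissible, and $\mu^*=\hX$ by Theorem \ref{thm:filter}. Now \eqref{square} gives
\[
J(x;u^*)=V(x)\le J(x;u)\qquad\text{for all }u\in\cU_{ad}.
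\]

If $u$ is any optimal control and $\hX$ is its filter, then \eqref{square} and $R\ge\delta I_m$ force
$u=\Theta\hX+\theta$ a.e. By \eqref{mu}, this $\hX$ solves \eqref{mustar}. So $\hX=\mu^*$ and $u=u^*$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The proofs used only that $(W,W')$ is an $\bF$-Brownian motion, and not that it generates $\bF$. The
results of Section \ref{sec:main} therefore hold for any filtration with this property that satisfies the
usual conditions. In particular, weak solutions of feedback equations with square-integrable control
cannot achieve a cost below $V(x)$.

When $\bF$ is generated by $(W,W')$, as in Problem (O), Proposition \ref{prop:shift} has a further
consequence, which was not needed above: \emph{under {\rm(A1)--(A2)}, every admissible control satisfies
$\sY^u=\sY^0$.} So the requirement that $u$ also be adapted to the uncontrolled observation excludes no
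admissible control. To see this, note that
\[
O=W+\int_0^\cdot L\eta\,ds=\bY-\int_0^\cdot L\xi\,ds
\]
is $\sY^u$-adapted and does not depend on $u$. Fix $t$. For $s\le t$, the covariance of $O(s)$ with a Wiener
integral $\int_0^t\ip{f}{dW}+\int_0^t\ip{\kappa}{dW'}$ is $\int_0^s(f+Lz)\,d\tau$, with $z$ as in
\eqref{z}. The Wiener integrals on $[0,t]$ orthogonal to all these $O(s)$ are thus exactly the
$I_\kappa(t)$. Hence, up to null sets, $\sF_t$ is generated by $\mathscr O=\sigma(O(s):s\le t)$ and
$\mathscr I=\sigma(I_\kappa(t):\kappa\in L^2)$. Here $\mathscr O\subset\sY^u_t$, while $\mathscr I$ is
independent of $\sY^u_t$ by Proposition \ref{prop:shift} and linearity in $\kappa$. By a monotone class
argument, $\E[\zeta\,|\,\sY^u_t]$ is $\mathscr O$-measurable for every bounded $\sF_t$-measurable $\zeta$.
So $\sY^u_t$ is the completion of $\mathscr O$ for every admissible $u$, including $u=0$.

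\end{document}
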